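# What Is Compliance Information Worth in Bandits with Noncompliance?

Claude

*Autonomous unpublished manuscript*

### TRACE: Near-Minimax Recommendation Regret under Homogeneous, Bounded Effects

## Abstract

In a bandit with noncompliance, the learner issues a recommendation and then sees which treatment was taken. We determine, up to logarithmic factors, how much this observation reduces the minimax regret for recommendation welfare. The model has $N$ recommendations, $K$ treatments, i.i.d. units, rewards in $[0,1]$, and an unknown compliance matrix of any rank. Treatment choice may be confounded. Treatment effects are homogeneous across compliance types and bounded by a known $\tau$. For horizons $T\ge\max\{NK,N/\tau^2\}$, the problem is as hard as an ordinary bandit with
$$\min\bigl\{N,\ K+\tau K\sqrt N+\tau^2N\sqrt K\bigr\}$$
arms. The corresponding number is $N$ when treatments are hidden, and $\min\{N,K+\tau^2N\}$ when they are observed and unconfounded. We also give the rate at every shorter horizon, where a fourth term appears.

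The upper bound is attained by TRACE, a polynomial-time algorithm. It uses treatment data to test whether a small core of recommendations already explains a new one, and it needs rewards essentially only from that core. The same experiment gives anytime-valid structural intervals without a rank condition. The lower bounds trace the cost of confounding to two sources: closeness testing of distributions and many weak instruments.

## 1 Introduction

An ordinary bandit learner sees only a reward. Under noncompliance it also sees the treatment $X$ that followed its recommendation $Z$. A health system comparing hundreds of messages, for example, learns which therapy each patient took up as well as how the patient fared. When therapies differ only slightly in their outcomes, take-up could be a far less noisy signal of a message's value than the outcome is. But patients choose therapies using private information, so comparing outcomes across therapies does not reveal which kind of take-up is desirable.

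Whether this signal can improve regret is the founding question of the area. Della Penna, Reid, and Balduzzi [12] raised it and gave hybrid algorithms that use compliance data while retaining a standard worst-case guarantee. Kallus [14] introduced the homogeneous instrumental-variable (IV) bandit model, and handled recommendation regret by discarding $X$. Della Penna [11] argues that recommendation welfare (REC) is an objective in its own right, alongside treatment learning (TRT) and inference (INF). The REC rule of that paper's algorithm, BRACE, also discards $X$, and designs with more recommendations than treatments are studied there only by simulation.

This paper answers the question in the minimax sense for the homogeneous IV model with a known bound on effects.

### Compliance Information as a Number of Arms

Let $\tau$ bound the difference between the mean rewards of any two treatments. For $T\ge\max\{NK,N/\tau^2\}$, we show that the minimax regret is $\sqrt{N_{\rm eff}T}$ up to logarithmic factors, with $N_{\rm eff}$ as follows.

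| Setting, with unknown compliance matrix | $N_{\rm eff}$ |
|---|---|
| Treatment hidden | $N$ |
| Treatment observed, possibly confounded | $\min\{N,\ K+\tau K\sqrt N+\tau^2N\sqrt K\}$ |
| Treatment observed, unconfounded | $\min\{N,\ K+\tau^2N\}$ |

For example, with $N=K^2$ and $\tau=K^{-1/2}$, the three regrets are $K\sqrt T$, $K^{3/4}\sqrt T$ and $K^{1/2}\sqrt T$.

At these horizons, confounded compliance data improves the minimax rate exactly when $N\gg K$ and $\tau\ll\min\{K^{-1/4},\sqrt N/K\}$, up to logarithmic factors. In particular it cannot improve the rate in the square designs analyzed in [11, 14].

The paper makes four contributions.

1. We determine the minimax REC regret for all $N,K,\tau,T$, up to logarithmic factors (Theorem 3.3).
2. We propose **TRACE** (**t**esting **r**ecommendations **a**gainst a **c**ore **e**xperiment), which attains this rate and estimates only $\tilde O(K)$ rows of the compliance matrix accurately in each phase. It also has valid INF and TRT modes, for which we do not claim optimality (Theorem 5.3).
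3. We prove two lower bounds that are specific to confounding and hold for fully adaptive algorithms (Propositions 6.3 and 6.4).
4. We derive the hidden-treatment and unconfounded benchmarks, show that a bound on effects must be supplied in advance, and extend the rate to finite contexts (Section 7).

## 2 Related Literature

**Bandits with noncompliance.** We use the model and the identity $g=P\mu$ from [14], and the REC/TRT/INF terminology from [11]. Zhao et al. [21] study adaptive design for identifying the best treatment with an unknown, invertible first stage. Their target is structural, whereas our lower bounds concern recommendation welfare.

**Causal bandits.** Lu et al. [17] obtain regret $\tilde O(\sqrt{KT})$ when a $K$-valued mediator separates the action from the reward and its law under each action is known. Recent work on mediator feedback [22] also takes these laws as known. Bilodeau, Wang, and Roy [8] and Liu, Attias, and Roy [16] study adaptation to whether separation holds. The closest earlier result is in [16]: with unknown mediator laws, separation gives no worst-case improvement. That is the endpoint $\tau=1$ of our unconfounded benchmark. Our main theorem assumes neither separation nor known mediator laws.

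**Surrogates and many weak experiments.** Scoring an intervention through an intermediate outcome is the idea of the surrogate index [3]. Peysakhovich and Eckles [19] and Bibaut et al. [7] treat many past experiments as weak instruments for learning such a score. We study how to allocate samples between learning the score and applying it.

**Techniques we borrow.** The sample complexity of closeness testing is due to Chan et al. [9], building on Paninski [18]. Our screening test adapts the flattening device of Diakonikolas and Kane [13]. Selecting a core by leverage and bounding its size by a determinant follows ideas from linear bandits and online row sampling [1, 6, 10]. In those works the vectors are given, while here they can only be sampled. Using separate samples for treatments and rewards is split-sample IV [2], also used in [21]. One lower bound uses Talagrand's transportation inequality [20].

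## 3 The Model and the Minimax Rate

Let $N,K\ge2$. Each round brings an i.i.d. unit with a compliance type $C:[N]\to[K]$ and potential rewards $Y(1),\dots,Y(K)\in[0,1]$. Without seeing these, the learner chooses $Z_t\in[N]$. It then observes $X_t=C_t(Z_t)$ and $Y_t=Y_t(X_t)$. Define
$$P_{zx}=\Pr(C(z)=x),\qquad \mu_x=\mathbb E\,Y(x),\qquad g_z=\mathbb E\,Y(C(z)),$$
and write $p_z\in\mathbb R^K$ for row $z$ of $P$.

**Assumption 3.1 (Homogeneity).** For all $x,x'$, $\ \mathbb E[Y(x)-Y(x')\mid C]=\mu_x-\mu_{x'}$.

**Assumption 3.2 (Bounded effects).** For a known $\tau\in(0,1]$, $\ \max_x\mu_x-\min_x\mu_x\le\tau$.

Let $\mathcal M_\tau$ be the class of environments satisfying both assumptions. Homogeneity says that $\mathbb E[Y(x)\mid C]-\mu_x$ is a mean-zero function of $C$ that does not depend on $x$. Hence $g=P\mu$. This function need not vanish, so treatment choice may be confounded.

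The REC regret and its minimax value are
$$R_T=\sum_{t\le T}\bigl(\max_z g_z-g_{Z_t}\bigr),\qquad R_T^\star=\inf_{\text{algorithms}}\ \sup_{\mathcal M_\tau}\ \mathbb E R_T .$$
Set
$$t_1=\sqrt{KT},\quad t_2=\sqrt{\tau KT}\,N^{1/4},\quad t_3=\tau K^{1/4}\sqrt{NT},\quad t_4=\tau K^{1/2}N^{3/4}T^{1/4},$$
$$\Psi(T)=\min\bigl\{\tau T,\ \sqrt{NT},\ t_1+t_2+t_3+t_4\bigr\}.$$
Throughout, $\lesssim$ hides universal constants.

**Theorem 3.3 (Minimax recommendation regret).** *For all $N,K\ge2$, $T\ge1$ and $\tau\in(0,1]$,*
$$\frac{\Psi(T)}{(\log N)^{1/4}}\ \lesssim\ R_T^\star\ \lesssim\ \Psi(T)\log^3(NKT).$$

The upper bound is proved in Section 5 and the lower bound in Section 6. If $T\ge NK$ then $t_4\le t_3$, and if $T\ge N/\tau^2$ then $\sqrt{NT}\le\tau T$. This gives the middle row of the table.

The source of the difficulty is that confounding can erase all association between treatment and reward within every recommendation.

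**Lemma 3.4 (Masking).** *Let $P$ be any stochastic $N\times K$ matrix, let $h\in[-1,1]^K$, and put $\lambda=Ph$. There is an environment in $\mathcal M_\tau$ with $\mu_x=\frac12+\frac\tau6h_x$ in which, under each recommendation $z$, the observations $X\sim p_z$ and $Y\sim\mathrm{Ber}(\frac12+\frac\tau6\lambda_z)$ are independent.*

*Proof.* Let $U$ be a uniform sign. Given $U$, draw the values $C(z)$ independently with
$$\Pr(C(z)=x\mid U)=P_{zx}\bigl(1+U(h_x-\lambda_z)/2\bigr).$$
These numbers are nonnegative, sum to one over $x$, and average to $P_{zx}$. Given $(U,C)$, draw $Y(x)\sim\mathrm{Ber}(\frac12+\frac\tau6(h_x-2U))$. Contrasts do not depend on $(U,C)$, so both assumptions hold. Finally, $\mathbb E[U\mid C(z)=x]=(h_x-\lambda_z)/2$. Thus $\mathbb E[Y(x)\mid C(z)=x]=\frac12+\frac\tau6\lambda_z$, which does not depend on $x$. ∎

## 4 The TRACE Algorithm

If $p_z$ is close to a well-conditioned combination of a few other rows, their rewards determine $g_z$. TRACE tests this property with far fewer samples than it would take to learn $p_z$.

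Fix an accuracy $\varepsilon\in(0,\tau]$ and a confidence level $\delta\in(0,1]$. Define
$$m=\tau^2/\varepsilon^2,\qquad \beta=\max\{1,\tau\sqrt N\},\qquad \Lambda=\lceil\log_2(10NKm/\delta)\rceil,$$
$$n=\bigl\lceil1000\Lambda\bigl(m\sqrt K+(mK)^{2/3}+mK/\beta\bigr)\bigr\rceil,\qquad M=\bigl\lceil4\Lambda^2(mK+\beta/\varepsilon^2)\bigr\rceil .$$
Every batch below is fresh. Each occurrence of $\hat p$ or $\hat p'$ is the empirical treatment distribution in a new batch of $n$ pulls of the current recommendation.

> **Algorithm 1: Screen$(A,\varepsilon,\delta)$, for nonempty $A\subseteq[N]$**
>
> 1. **Center.** Pull one element of $A$ for $M$ rounds, and let $\hat c$ be the mean reward. Start with an empty core $B$ and $G=0\in\mathbb R^{K\times K}$.
> 2. **Test.** For each $z\in A$ in turn:
>    - Let $q_z$ be the empirical treatment distribution in $n$ pulls of $z$. Set $F_z=\mathrm{diag}(q_z)+I/K$ and $H=(G+F_z/m)^{-1}$.
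>    - Let $\hat\theta$ be the median of $8\Lambda+1$ copies of $\hat p^\top H\hat p'$.
>    - If $\hat\theta>5$, add $z$ to $B$. In that case let $\tilde p_z$ be the empirical treatment distribution in $M$ more pulls, and add $\tilde p_z\tilde p_z^\top$ to $G$.
> 3. **Measure.** For $j\in B$, let $\hat g_j$ be the mean reward in $M$ more pulls, and put $y_j=\hat g_j-\hat c$. Let $\tilde P$ have rows $\tilde p_j$, so that $G=\tilde P^\top\tilde P$.
> 4. **Transfer.** For $z\in A\setminus B$, set $H_z=(G+F_z/m)^{-1}$ and $\hat v_z=H_z\tilde P^\top y$. Let $\hat g_z$ be $\hat c$ plus the median of $8\Lambda+1$ copies of $\hat p^\top\hat v_z$.

**Structural intervals.** Define a norm on $\mathbb R^K$ by
$$\omega(u)=\min_{a\in\mathbb R^B}\bigl\{\|a\|_2+\sqrt m\,\|u-\tilde P^\top a\|_1\bigr\}.$$
Let $a_x$ be a minimizer for the basis vector $e_x$, chosen before Step 3. The interval for $\mu_x$ has center $\hat c+a_x^\top y$ and half-width $2\varepsilon\,\omega(e_x)$.

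**Phases.** Write
$$Q=K+\tau K\sqrt N+\tau^2N\sqrt K,\qquad \mathcal N(\varepsilon)=Q/\varepsilon^2+N(K\tau^2/\varepsilon^2)^{2/3}.$$

> **Algorithm 2: TRACE**
>
> **Input:** an objective, $\tau$, and $\delta$. Start with $A=[N]$. Phase $r=0,1,\dots$ uses $\varepsilon_r=\tau2^{-r}$, $\delta_r=\delta/(2(r+1)^2)$, and the corresponding value $\Lambda_r$ of $\Lambda$.
>
> - **REC.** If $\mathcal N(\varepsilon_r)<N/\varepsilon_r^2$, obtain $\hat g$ from Screen$(A,\varepsilon_r,\delta_r)$. Otherwise use the mean of $\lceil\Lambda_r/\varepsilon_r^2\rceil$ rewards from each $z\in A$. Delete every $z$ with $\hat g_z<\max_{z'\in A}\hat g_{z'}-32\varepsilon_r$.
> - **INF.** Run Screen$([N],\varepsilon_r,\delta_r)$ and display the latest structural intervals.
> - **TRT.** Proceed as for INF. Stop and output a treatment once its interval lies strictly above all the others.

## 5 Theoretical Guarantees

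We first analyze one call to Screen in an environment from $\mathcal M_\tau$. Write $\|u\|_H^2=u^\top Hu$.

Each probabilistic estimate below is applied to fresh samples, conditionally on the past. Together with the estimates for the structural intervals, their failure probabilities sum to at most $(N(3K+9)+2K+2)e^{-\Lambda}\le\delta$. The *good event* is the event that none fails.

**Lemma 5.1 (A small core explains every recommendation).** *Let $\kappa=2+8K\Lambda/n$. On the good event:*

1. *$\mathrm{diag}(p_z)\preceq\kappa F_z$ for every $z\in A$.*
2. *$\|p_z\|_{H_z}\le3$ for every $z\in A\setminus B$.*
3. *$\|\tilde p_j-p_j\|_2^2\le1/(mK)$ for every $j\in B$, and $|B|\le K\Lambda$.*

*Proof.* If $P_{zx}\ge8\Lambda/n$, a Chernoff bound gives $q_{zx}\ge P_{zx}/2$ except with probability $e^{-\Lambda}$. Otherwise $P_{zx}\le\kappa/K$. This proves item 1. The choice of $n$ also gives
$$\frac{\kappa m}{n}=\frac{2m}n+\frac{8\Lambda mK}{n^2}\le\frac1{400},\qquad \frac{\kappa Km^2}{n^2}=\frac{2Km^2}{n^2}+\frac{8\Lambda(mK)^2}{n^3}\le\frac1{400}.\tag{1}$$

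Consider the test of $z$. Abbreviate $p=p_z$ and $F=F_z$, and set $D=\mathrm{diag}(p)$, $\Sigma=D-pp^\top$ and $\theta=p^\top Hp$. The statistic $\hat p^\top H\hat p'$ has mean $\theta$ and variance
$$\frac2n\,p^\top H\Sigma Hp+\frac1{n^2}\,\mathrm{tr}(H\Sigma H\Sigma).$$
Since $\Sigma\preceq D\preceq\kappa F\preceq\kappa mH^{-1}$, we have $p^\top H\Sigma Hp\le\kappa m\theta$. The trace is monotone in each of the positive semidefinite matrices $H$ and $\Sigma$. Using $H\preceq mF^{-1}$ and $F_{xx}\ge1/K$,
$$\mathrm{tr}(H\Sigma H\Sigma)\le m^2\sum_x(p_x/F_{xx})^2\le m^2\kappa\sum_xp_x/F_{xx}\le\kappa Km^2 .$$
By (1), the variance is at most $(\theta+1)/100$. Chebyshev's inequality puts each copy within $(\theta+1)/5$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, the median has the same accuracy except with probability $e^{-\Lambda}$.

Therefore $\theta>4$ if $z$ is admitted to the core, and $\theta<9$ if it is not. Later admissions only increase $G$, so $H_z\preceq H$. This proves item 2.

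Suppose $z$ is admitted. We have $\mathbb E\|\tilde p_z-p\|_2\le M^{-1/2}$, and changing one observation changes this norm by at most $\sqrt2/M$. McDiarmid's inequality gives
$$\|\tilde p_z-p\|_2^2\le4\Lambda/M\le1/(mK)$$
except with probability $e^{-\Lambda}$. Since $H\preceq mKI$, it follows that $\|\tilde p_z\|_H\ge2-1=1$.

Now $H\preceq(G+I/(mK))^{-1}$. By the matrix determinant lemma, each admission therefore at least doubles $\det(I+mKG)$. Since $\mathrm{tr}\,G\le N$, this determinant never exceeds $(1+mN)^K$. Hence $|B|\le K\log_2(1+mN)\le K\Lambda$. ∎

The transfer step needs a score $\hat v_z$ with both small bias and small variance under $p_z$. The core is oversampled by the factor $\beta$ to control that variance.

**Proposition 5.2 (Transfer from the core).** *On the good event, $|\hat g_z-g_z|\le16\varepsilon$ for every $z\in A$, and Screen uses $O\bigl(\Lambda^3(\mathcal N(\varepsilon)+\tau^2K^2/\varepsilon^2)\bigr)$ rounds.*

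*Proof.* By Hoeffding's inequality, $\hat c$ is within $\varepsilon\le\tau$ of one of the values $g_z$, except with probability $2e^{-\Lambda}$. Thus $v=\mu-\hat c\mathbf 1$ satisfies $\|v\|_\infty\le2\tau$. Since $g=P\mu$,
$$y=\tilde Pv+\zeta+\eta,\qquad \zeta_j=(p_j-\tilde p_j)^\top\mu,\qquad \eta_j=\hat g_j-g_j .$$
The entries of $\mu$ lie in an interval of length $\tau$, so $\zeta_j^2\le\tau^2\Lambda/(2M)$ except with probability $2e^{-\Lambda}$. With $|B|\le K\Lambda$, this gives $\|\zeta\|_2\le\varepsilon$.

For any vector $a$ determined before Step 3, Hoeffding's inequality gives
$$|a^\top\eta|\le\|a\|_2\sqrt{\Lambda/(2M)}\le\|a\|_2\,\varepsilon/\sqrt\beta\tag{2}$$
except with probability $2e^{-\Lambda}$. Taking basis vectors proves the accuracy claim on the core.

Fix $z\in A\setminus B$ and drop the subscript $z$. Since $G=H^{-1}-F/m$,
$$\hat v=v+b+\xi,\qquad b=H(\tilde P^\top\zeta-Fv/m),\qquad \xi=H\tilde P^\top\eta .$$
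We have $\tilde PH\tilde P^\top\preceq I$, $\ H\preceq mF^{-1}$ and $\mathrm{tr}\,F=2$. Therefore
$$\|b\|_{H^{-1}}\le\|\zeta\|_2+\sqrt{v^\top Fv/m}\le\varepsilon+\sqrt8\,\varepsilon\le4\varepsilon .$$
Lemma 5.1 now yields
$$|p^\top b|\le12\varepsilon,\qquad \sum_xp_xb_x^2\le\kappa\,b^\top Fb\le16\kappa m\varepsilon^2 .$$

Next apply (2) to $a=\tilde PHu$ for $u\in\{p,e_1,\dots,e_K\}$. Since $\|a\|_2\le\|u\|_H$,
$$|p^\top\xi|\le3\varepsilon,\qquad \xi_x^2\le mK\varepsilon^2/\beta\quad\text{for every }x .$$
Thus $\hat c+p^\top\hat v$ is within $15\varepsilon$ of $\hat c+p^\top v=g_z$. By (1), the conditional variance of $\hat p^\top\hat v$ is at most
$$\frac1n\sum_xp_x\hat v_x^2\le\frac{3\varepsilon^2}{n}\bigl(4m+16\kappa m+mK/\beta\bigr)\le\varepsilon^2/4 .$$
The median in Step 4 therefore adds at most $\varepsilon$ to the error, except with probability $e^{-\Lambda}$.

The number of rounds is $O(K\Lambda M+N\Lambda n)$. The stated bound follows from $NmK/\beta\le K\beta/\varepsilon^2$ and $K\beta\le K+\tau K\sqrt N$. ∎

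**Theorem 5.3 (Guarantees for the three objectives).** *In every environment in $\mathcal M_\tau$, the statement for the selected objective holds with probability at least $1-\delta$.*

1. ***REC.** Simultaneously for all $T$, $\ R_T\lesssim\Psi(T)\log^3(NKT/\delta)$.*
2. ***INF.** Every displayed interval contains its $\mu_x$. Phase $r$ ends within $O\bigl(\Lambda_r^3(\mathcal N(\varepsilon_r)+\tau^2K^2/\varepsilon_r^2)\bigr)$ rounds, and its interval for $\mu_x$ has half-width at most*
$$\min_{w\in\mathbb R^N}\bigl\{16\varepsilon_r\|w\|_1+2\tau\|e_x-P^\top w\|_1\bigr\}.$$
3. ***TRT.** Any output is the best treatment. If the best treatment has gap $\Delta>0$ and $P$ has a left inverse of $\ell_\infty$ operator norm $L$, the algorithm stops by the first phase with $64L\varepsilon_r<\Delta$.*

*Proof.* Intersect the good events of all phases. For a phase using direct reward means, the good event is that all means are within $\varepsilon_r$ of the truth. The total failure probability is at most $\sum_r\delta_r\le\delta$.

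*REC.* An optimal recommendation is never deleted, and every recommendation used in phase $r$ has gap at most $128\varepsilon_r$. Screen is called only when $Q<N$. This forces $\tau K<\sqrt N$, and so $\tau^2K^2\le Q$. Phase $r$ therefore lasts $O(\Lambda_r^3\bar{\mathcal N}(\varepsilon_r))$ rounds, where $\bar{\mathcal N}(\varepsilon)=\min\{N/\varepsilon^2,\mathcal N(\varepsilon)\}$.

Let $\varepsilon_\star=\min\{\sqrt{NT},\,t_1+t_2+t_3+t_4\}/T$. Substitution gives $\bar{\mathcal N}(\varepsilon_\star)\le2T$. For $\varepsilon\ge\varepsilon_\star$ it follows that
$$\varepsilon\,\bar{\mathcal N}(\varepsilon)\le2T\varepsilon_\star(\varepsilon_\star/\varepsilon)^{1/3}.$$
Since $\varepsilon_\star\ge T^{-1/2}$, phases with $\varepsilon_r>\varepsilon_\star$ have $\Lambda_r\lesssim\log(NKT/\delta)$. Their regrets are dominated by a geometric series with sum $O(T\varepsilon_\star\log^3(NKT/\delta))$. All later phases cost at most $128T\varepsilon_\star$. Finally, $R_T\le\tau T$ always holds.

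*INF.* The center of the interval for $\mu_x$ has error
$$a_x^\top(\zeta+\eta)-(e_x-\tilde P^\top a_x)^\top v .$$
By (2) applied to $a_x$, and the bounds on $\zeta$ and $v$, this is at most $2\varepsilon\,\omega(e_x)$ in absolute value.

For $z\notin B$, take $a=\tilde PH_zp_z$ in the definition of $\omega(p_z)$. Then $\|a\|_2\le3$, and the residual is $F_zH_zp_z/m$. By Cauchy–Schwarz,
$$\sqrt m\,\|F_zH_zp_z/m\|_1\le\sqrt{\mathrm{tr}F_z}\,\|p_z\|_{H_z}\le3\sqrt2 .$$
For $z\in B$, taking a basis vector and using Lemma 5.1(3) gives $\omega(p_z)\le2$. Thus $\omega(p_z)\le8$ for every $z$. The triangle inequality gives
$$\omega(e_x)\le8\|w\|_1+\sqrt m\,\|e_x-P^\top w\|_1 ,$$
which is the width bound. The time bound follows by summing Proposition 5.2 over phases.

*TRT.* Correctness follows from coverage. Taking $w$ to be a row of the left inverse bounds each half-width by $16L\varepsilon_r$. The intervals separate once four such half-widths are below $\Delta$. ∎

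Taking $\delta=1/T$ adds at most $\tau\le\Psi(T)$ to the expected regret. This proves the upper bound in Theorem 3.3.

## 6 Matching Lower Bounds

Write $\mathrm{cap}(t)=\min\{\tau T,\sqrt{NT},t\}$. Every bound in this section holds on average over a prior that does not depend on the algorithm.

We use the classical bound from [5, Appendix A]. For $k\ge2$ and $a\in(0,\frac14]$, there is a prior on $k$-armed Bernoulli bandits with means in $[\frac12,\frac12+a]$ under which every algorithm has regret $\gtrsim\min\{aT,\sqrt{kT}\}$.

**Proposition 6.1 (Costs present without confounding).** *Even when potential rewards are independent of $C$, the minimax regret is $\gtrsim\mathrm{cap}(t_1)$ and $\gtrsim\mathrm{cap}(\tau\sqrt{NT})$.*

*Proof.* For the first bound, set $k=\min\{N,K\}$ and $C(z)=\min\{z,k\}$, and apply the classical bound with $a=\tau/4$.

For the second, deliver only treatments 1 and 2, with known Bernoulli reward laws of means $(1\pm\tau)/2$. The learner can simulate rewards from treatments. Its regret is $\tau$ times its regret in the $N$-armed bandit with reward $\mathbb I\{X=1\}$. Apply the classical bound with $a=1/4$. In both constructions, unused treatments have mean $1/2$. ∎

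The other two bounds hide one good recommendation. Assume $N\ge16$ and put $n_0=\lfloor8T/N\rfloor$. The *$j$-stopped transcript* ends at time $T$ or when the algorithm requests pull number $n_0+1$ of $j$, whichever comes first.

**Lemma 6.2 (A hidden recommendation).** *Let $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_N$ be the laws induced by an algorithm under $N+1$ priors. Suppose that for every $j\in[N]$:*

1. *Under prior $j$, with probability at least $15/16$, $g_j\ge g_z+\Delta$ for all $z\ne j$.*
2. *The $j$-stopped transcripts under $\mathbb P_j$ and $\mathbb P_0$ are within total variation distance $3/4$.*

*Then the expected regret, averaged over $j\in[N]$, is at least $\Delta T/32$.*

*Proof.* Let $T_j$ count the pulls of $j$. The average of $\mathbb P_0(T_j>n_0)$ is at most $T/(N(n_0+1))\le1/8$. This event is determined by the $j$-stopped transcript, so the average of $\mathbb P_j(T_j\le n_0)$ is at least $1/8$. With average probability at least $1/16$, the gap in condition 1 holds as well. The regret is then at least $\Delta(T-n_0)\ge\Delta T/2$. ∎

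Both constructions use $d=\lfloor K/2\rfloor$ pairs of treatments, labeled $(i,+)$ and $(i,-)$. A leftover treatment is never delivered. Environments are built from $(P,h)$ by Lemma 3.4, and we use
$$\mathrm{KL}\bigl(\mathrm{Ber}(\tfrac12+\tfrac\tau6\lambda)\,\big\|\,\mathrm{Ber}(\tfrac12+\tfrac\tau6\lambda')\bigr)\le\tau^2(\lambda-\lambda')^2/8,\qquad \lambda,\lambda'\in[-1,1].\tag{3}$$

### 6.1 Closeness testing

We use the lower bound of Chan et al. [9, Theorem 1]. There is a universal $c_0>0$ such that the following holds for $d\ge2$ and $\rho\in(0,\frac12]$. Given at most
$$c_0\max\{\sqrt d/\rho^2,\ d^{2/3}/\rho^{4/3}\}\tag{4}$$
samples from each of two unknown distributions $p,q$ on $[d]$, no test distinguishes $p=q$ from $\|p-q\|_1\ge\rho$ with both error probabilities at most $1/3$.

**Proposition 6.3.** *If $N\ge16$ and $K\ge4$, then $R_T^\star\gtrsim\mathrm{cap}(t_3+t_4)$.*

*Proof.* Set $\rho=c\,\mathrm{cap}(\max\{t_3,t_4\})/(\tau T)$. For a small universal $c$, we have $\rho\le\frac12$ and $n_0\tau^2\rho^2\le\frac14$, and $n_0$ is at most (4).

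Consider the laws of $n_0$ samples from each of $p$ and $q$ under the two hypotheses. Their convex hulls are compact. If the hulls were more than $2/3$ apart in total variation, the minimax theorem would give a test whose worst-case errors sum to less than $1/3$. Hence there are priors $\nu_0$ on equal pairs and $\nu_1$ on $\rho$-separated pairs whose sample laws are within $2/3$.

Associate with $(p,q)$ the compliance row giving probability $p_i/2$ to $(i,+)$ and $q_i/2$ to $(i,-)$. Under prior 0, draw all rows independently from $\nu_0$ and set $h=0$. Under prior $j$, draw row $j$ from $\nu_1$ instead, and use its pair to set
$$h_{(i,\pm)}=\pm\,\mathrm{sign}(p_i-q_i)\,\rho/\|p-q\|_1 .$$
Then $\lambda_j=\rho/2$, and $\lambda_z=0$ for every other $z$. The gap is $\Delta=\tau\rho/12$.

The observation streams of the recommendations $z\ne j$ have the same law under priors $0$ and $j$, and are independent of the stream of $j$. The first $n_0$ treatments from $j$ can be simulated from $n_0$ samples of each of $p$ and $q$, so their laws differ by at most $2/3$. Its first $n_0$ rewards are independent of those treatments. By (3) and Pinsker's inequality, their laws differ by at most $\tau\rho\sqrt{n_0}/8\le1/16$. The total is below $3/4$, and Lemma 6.2 gives regret $\gtrsim\tau\rho T$. ∎

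### 6.2 Many weak instruments

In the next construction, every recommendation shifts treatment choice slightly, in its own random direction. One of these directions is also the direction of the treatment effects. Treatment data alone cannot reveal which one it is.

**Proposition 6.4.** *There is a universal $c_1$ such that, if $N\ge16$ and $K\ge c_1\log N$, then $R_T^\star\gtrsim\mathrm{cap}\bigl(t_2/(\log N)^{1/4}\bigr)$.*

*Proof.* For a small universal $c\le\frac12$, set
$$\rho=c\min\Bigl\{1,\ \frac1\tau\sqrt{\frac NT},\ \sqrt{\frac K{\tau T}}\Bigl(\frac N{\log N}\Bigr)^{1/4}\Bigr\}.$$
Let $\vartheta_0,\dots,\vartheta_N$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $s_z=\sin\vartheta_z$ coordinatewise. Under every prior,
$$P_{z,(i,\pm)}=(1\pm\rho s_{zi})/(2d),\qquad z\in[N].$$
Under prior $j\in\{0,\dots,N\}$, take $h_{(i,\pm)}=\pm s_{ji}$. Then $\lambda_z=\rho\langle s_z,s_j\rangle/d$.

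*The gap.* Fix $j\ge1$. The coordinates of each $s_z$ are independent and bounded by one, with mean zero and variance $(1-e^{-2})/2>0.43$. For $c_1$ large, Hoeffding's inequality and a union bound give
$$\|s_j\|_2^2\ge0.4d,\qquad \max_{z\in[N]\setminus\{j\}}\langle s_z,s_j\rangle\le0.2d$$
with probability at least $15/16$. Condition 1 of Lemma 6.2 holds with $\Delta=\tau\rho/30$.

*A coupling of the priors.* Let $\mathbf X$ be the first $n_0$ treatments in the stream of $j$. It has the same law under priors $0$ and $j$. Let $\pi$ be the posterior of $\vartheta_j$ given $\mathbf X$, and let $\gamma$ be the standard Gaussian law. Each row has $\chi^2$ divergence at most $\rho^2$ from the uniform distribution on the $2d$ treatments. Hence
$$\mathbb E\,\mathrm{KL}(\pi\|\gamma)=I(\vartheta_j;\mathbf X)\le n_0\rho^2 .$$

Talagrand's inequality [20] states that any law $\pi$ on $\mathbb R^d$ can be coupled with $\gamma$ at expected squared distance at most $2\,\mathrm{KL}(\pi\|\gamma)$. Given $\mathbf X$, draw $(\vartheta,\vartheta_0)$ from this coupling, and independently draw $\vartheta'\sim\pi$. Draw the other rows independently of all these variables.

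Using $\vartheta$ for both row $j$ and $h$ reproduces prior $j$, jointly with $\mathbf X$. Using $\vartheta'$ for row $j$ and $\vartheta_0$ for $h$ reproduces prior 0, jointly with $\mathbf X$. The vector $u=\sin\vartheta-\sin\vartheta_0$ is independent of the other rows and satisfies $\mathbb E\|u\|_2^2\le2n_0\rho^2$.

*Comparing transcripts.* Condition on all the coupled variables. In both $j$-stopped experiments, treatments from $j$ are read from $\mathbf X$, and treatments from the other recommendations have identical laws. Only the Bernoulli reward means differ. The values of $\lambda_j$ differ by at most $2\rho$, and $j$ is pulled at most $n_0$ times. For $z\ne j$, the values of $\lambda_z$ differ by $\rho\langle s_z,u\rangle/d$. By the chain rule and (3), the conditional divergence is at most
$$\frac{n_0\tau^2\rho^2}2+\frac{T\tau^2\rho^2}{8d^2}\max_{z\in[N]\setminus\{j\}}\langle s_z,u\rangle^2 .$$
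This holds however the algorithm adapts.

Given $u\neq0$, each $\langle s_z,u\rangle$ is sub-Gaussian with variance proxy $\|u\|_2^2$, so $\mathbb E\exp(\langle s_z,u\rangle^2/(4\|u\|_2^2))\le\sqrt2$. By Jensen's inequality, the expected maximum is at most $5\|u\|_2^2\log N$. By convexity, the divergence between the two $j$-stopped transcript laws is therefore at most
$$\frac{n_0\tau^2\rho^2}2+\frac{2n_0T\tau^2\rho^4\log N}{d^2}.$$
Since $n_0\le8T/N$, this is at most 1 for $c$ small. Pinsker's inequality gives condition 2 of Lemma 6.2, so the regret is $\gtrsim\tau\rho T$. ∎

### 6.3 Completing the proof of Theorem 3.3

If $N<16$, then $\Psi(T)\lesssim\mathrm{cap}(t_1)$ and Proposition 6.1 suffices. Let $N\ge16$. Since
$$\Psi(T)\le\mathrm{cap}(t_1)+\mathrm{cap}(t_2)+\mathrm{cap}(t_3+t_4),$$
it is enough to treat the three terms separately.

- Proposition 6.1 handles $\mathrm{cap}(t_1)$.
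- Proposition 6.3 handles $\mathrm{cap}(t_3+t_4)$ when $K\ge4$. If $K\le3$, then $\mathrm{cap}(t_3+t_4)\lesssim\mathrm{cap}(\tau\sqrt{NT})$, and Proposition 6.1 applies. Indeed, $t_3+t_4\lesssim\tau\sqrt{NT}$ for $T\ge N$, while $\mathrm{cap}(\tau\sqrt{NT})=\tau T$ for $T<N$.
- Proposition 6.4 handles $\mathrm{cap}(t_2)$, with a loss of $(\log N)^{1/4}$, when $K\ge c_1\log N$. Otherwise $t_2=K^{1/8}\sqrt{t_1t_3}\lesssim(\log N)^{1/8}\max\{t_1,t_3\}$, and the preceding bounds apply. ∎

## 7 Benchmarks and Finite Contexts

**Proposition 7.1 (Hidden or unconfounded treatments).**

1. *If $X_t$ is not observed, the minimax regret on $\mathcal M_\tau$ is of order $\min\{\tau T,\sqrt{NT}\}$.*
2. *If $X_t$ is observed and $\mathbb E[Y(x)\mid C]=\mu_x$ is also assumed, it is $\mathrm{cap}(\sqrt{KT}+\tau\sqrt{NT})$ up to logarithmic factors.*

*Proof.* For item 1, the second construction in Proposition 6.1 produces every Bernoulli bandit with means in $[\frac12,\frac12+\frac\tau4]$. This gives the lower bound. The upper bound follows from $R_T\le\tau T$ and the $O(\sqrt{NT})$ regret bound for ordinary bandits [4].

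For item 2, the lower bound is Proposition 6.1. For the upper bound we replace Screen by a simpler estimator. Let $\Lambda$ be a large multiple of $\log(NKT)$. At round $t$, let $k_t$ count the earlier deliveries of treatment $X_t$, and let $\bar y_t$ be their mean reward, or zero if there are none. Put $\sigma_t=\sqrt{\Lambda/\max\{k_t,1\}}$. By unconfoundedness and Azuma's inequality, $|\bar y_t-\mu_{X_t}|\le\sigma_t$ for all $t\le T$, except with probability $1/T$.

In a phase of accuracy $\varepsilon$, pull each active $z$ until it has at least $\Lambda m$ pulls and the average of $\sigma_t$ over those pulls is at most $\varepsilon$. Estimate $g_z$ by the average of $\bar y_t$. By Hoeffding's inequality and a union bound, every average of $\mu_{X_t}$ over the first $k\ge\Lambda m$ such pulls is within $\varepsilon$ of $g_z$, except with total probability $1/T$. The estimation error is thus at most $2\varepsilon$.

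The phase length $\ell$ satisfies
$$\ell\le N(\Lambda m+1)+\frac1\varepsilon\sum_{t\text{ in the phase}}\sigma_t\le N(\Lambda m+1)+\frac{3\sqrt{\Lambda K\ell}}\varepsilon .$$
Hence $\ell\lesssim\Lambda(K+\tau^2N)/\varepsilon^2$. The elimination argument of Theorem 5.3 completes the proof. ∎

BRACE needs no tuning parameter, whereas TRACE takes $\tau$ as an input. This cannot be avoided in general. The proof is the usual price-of-adaptivity argument [15, 16], combined with masking.

**Proposition 7.2 (The effect bound must be supplied).** *Let $K\ge3$. Suppose an algorithm has expected regret at most $\bar R$ throughout $\mathcal M_1$, where $\Delta:=24\bar R/T\le\min\{\tau,1/24\}$. Then it has expected regret $\gtrsim NT/\bar R$ in some environment in $\mathcal M_\tau$.*

*Proof.* Use Lemma 3.4 with effect bound 1 and three treatments. In the base environment, recommendation 1 delivers treatment 3, the others deliver treatments 1 and 2 equally often, and $h=(0,0,6\Delta)$. This environment lies in $\mathcal M_\tau$, and recommendation 1 leads by $\Delta$.

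In alternative $j\ne1$, set $h=(1,-1,6\Delta)$ and $p_j=(\frac12+6\Delta,\frac12-6\Delta,0)$. Now $j$ beats recommendation 1 by $\Delta$. Only the observations from $j$ change, with divergence at most $c_2\Delta^2$ per pull for a universal $c_2$. The Bretagnolle–Huber inequality, applied to $\{T_1\le T/2\}$, gives
$$2\bar R\ge\tfrac14\Delta T\exp\bigl(-c_2\Delta^2\,\mathbb E_{\rm base}T_j\bigr).$$
Thus $\mathbb E_{\rm base}T_j\gtrsim\Delta^{-2}$ for every $j\ne1$, and the base regret is $\gtrsim N/\Delta$. ∎

In particular, for $K\ge3$ and long horizons, an algorithm with regret $O(\sqrt{NT})$ for all effect sizes has worst-case regret of that order for small effects too.

**Proposition 7.3 (Finite contexts).** *Suppose an i.i.d. context in $[S]$ is observed before each recommendation, and each context has its own environment in $\mathcal M_\tau$. For $T\ge S$, the minimax regret against the best recommendation policy is $S\,\Psi(T/S)$, up to factors logarithmic in $N,K,T$.*

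*Proof.* Run one copy of TRACE per context, with $\delta=1/T$. Theorem 5.3 and the concavity of $\Psi$ give the upper bound.

For the lower bound, take uniform contexts. Draw their environments independently from the hardest prior of Section 6 for horizon $\lfloor T/S\rfloor$. Each context occurs at least that often with probability at least $1/2$. Given the context sequence, the other contexts can be simulated by the learner's internal randomness. Each context therefore contributes $\gtrsim\Psi(T/S)/(\log N)^{1/4}$. ∎

## 8 Conclusion

Under homogeneity and a known bound on effects, the minimax value of compliance information for recommendation welfare is now determined up to logarithmic factors. A learner pays to measure rewards on a small core, to make the resulting treatment score precise enough to reuse, and to test whether each remaining recommendation shifts treatment choice in a new direction. Confounding raises the last two costs, and our lower bounds show that adaptive sampling cannot avoid them.

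Homogeneity is not needed to define or learn REC. Our results show that, with small effects and many recommendations, it lets REC be learned much faster than rewards alone allow. The exact logarithmic factors, and the optimal TRT and INF rates in rectangular designs, are not settled here.
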